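# A Short Proof of Logarithmic Regret for TileSR, with Corrected Benchmark and Exploration Length

Claude

*Autonomous unpublished manuscript*

***Abstract*—TileSR assigns image tiles to devices by alternating exploration, knapsack packing and exploitation. Its main theorem asserts $O(\log T)$ regret under bounded i.i.d. rewards. As printed, the theorem is false: the packing is only approximate, and the prescribed exploration can be too short. We prove a corrected theorem in three short paragraphs. The proof applies to any packing rule that repeatedly picks the best entry from a menu of assignments, provided the exploration length exceeds an explicit constant determined by the gaps in those menus. With exact packing, it gives $O(\log T)$ regret against the optimum. With TileSR's packing, it gives the original explicit bound against the worst output of that packing on the true means. Ties and dependence between tiles are allowed. A second short proof shows that the unchanged algorithm has $O(\log T)$ regret against half the optimum for any fixed exploration length, if rewards are bounded away from zero and every tile can run on every device.**

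***Index Terms*—tile offloading, multi-armed bandit, regret, generalized assignment**

## I. Introduction

A device that upscales an image can save time by sending parts of it to its neighbors. In TileSR, due to Chen et al. [1], $K$ tiles are shared among $D$ devices of limited capacity, and the mean reward of each tile–device pair has to be learned. Epoch $\pi$ explores for $T_{explore}$ slots, packs the tiles using the estimated rewards, and repeats that packing for $2^\pi$ slots. The main theorem of [1] states that the regret $\mathcal R(T)$ against the optimal assignment is $O(\log T)$.

A proof of this statement meets three difficulties.

First, the packing routine, Alg. 3 of [1], is a 2-approximation. It can miss the optimum even when its estimates are exact.

Second, [1] sets $T_{explore}$ from a quantity $\mu_{\min}$, the least of three gaps between rewards of different tiles. This quantity does not control all the comparisons that the packing makes.

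Third, Alg. 3 rewrites its profit matrix after each device, so estimation errors appear to propagate. The original proof tracks them by comparing perturbed knapsack optima and deriving a contradiction.

The first two difficulties are errors in the statement, as Section II shows. **The theorem therefore cannot be proved as printed.** We prove it with these two errors corrected and with the same explicit bound.

The third difficulty can be avoided. At every stage, Alg. 3 just picks the assignment of largest estimated value from a menu, and that menu depends only on its earlier picks. With accurate estimates, every pick is also best for the true means, so no error reaches the next stage. For bounded i.i.d. rewards we obtain the following.

- **Main theorem.** If exploration is long enough for the gaps in its menus, any such rule has $O(\log T)$ regret against its own worst output on the true means (Theorem 1). This covers Alg. 3. It also covers exact packing, for which the benchmark is the optimum used in [1].
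- **No tuning.** If rewards are bounded away from zero and every tile can run on every device, the unchanged algorithm has $O(\log T)$ regret against half the optimum, whatever its exploration length (Theorem 2). This proof uses only means and variances.

The only probabilistic theorem we import is Hoeffding's inequality. No lemma of [1] is used.

## II. Motivating Studies for the Corrected Statement

Both instances below have two tiles (rows) and two devices (columns). Tiles have equal size, and latency constraints are inactive.

### A. Approximate Packing

In Instance A, each device holds one tile and the rewards are deterministic:

$$\begin{pmatrix}4&3\\3&1\end{pmatrix}.$$

Alg. 3 takes the diagonal, worth 5. The other matching is worth 6.

### B. Insufficient Exploration

In Instance B, each device holds both tiles. For $0<p\le 1/4$, the rewards are

$$\begin{pmatrix}3&Z\\2&1\end{pmatrix},\qquad \Pr(Z=3+p/2)=1-p,\quad \Pr(Z=2)=p.$$

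Tile 1 slightly prefers device 1, but for small $p$ many samples are needed to see this. The quantity $\mu_{\min}$ does not register the difficulty.

**Proposition 1 (Both Corrections Are Needed):**

*(a) On Instance A, Alg. 3 gives $\mathcal R(T)=\Omega(T)$ for every fixed $T_{explore}$.*

*(b) On Instance B, $\mu_{\min}\ge1/2$ for every $p$. Yet if $T_{explore}\le M$ and $p=1/(4M)$, then $\mathcal R(T)=\Omega(T^{\log_2(3/2)})$, with either Alg. 3 or exact packing. Both rules return the optimum on the true means.*

*Proof.* See Appendix E. □

The exploration length prescribed in [1] stays bounded as $p\to0$, so part (b) applies to it.

## III. System Model and Problem Formulation

### A. System Settings and Models

**Assignments:** A pair $(k,d)$ is *admissible* if tile $k$ meets the latency limit on device $d$ and its demand $c_{k,d}>0$ is at most the capacity $C_d$. A set $S$ of tiles *fits* $d$ if all its pairs with $d$ are admissible and $\sum_{k\in S}c_{k,d}\le C_d$. A fitting set has at most $\overline K=\max_{k,d}C_d/c_{k,d}$ tiles, and its subsets also fit.

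An *assignment* is a vector $x\in\{0,\dots,D\}^K$ in which the tiles sent to each device fit that device. Here $x_k=0$ means that tile $k$ is not offloaded. For a profit matrix $w$, set $w_{k,0}=0$ and

$$V_w(x)=\sum_{k=1}^K w_{k,x_k}.$$

**Rewards:** Each admissible pair yields i.i.d. rewards in $[\underline r,\bar r]$ with mean $r_{k,d}$, independently of earlier slots. Rewards of different pairs in one slot may be dependent. Write

$$W=\bar r-\underline r>0,\qquad V=V_r,\qquad \mathrm{OPT}=\max_xV(x).$$

Let $B$ be an upper bound on $V(y)-V(x)$ over all assignments $x,y$. If $\underline r\ge0$, we may take $B=K\bar r$.

### B. Problem Formulation

Let $x(t)$ be the assignment used in slot $t$. The regret against a benchmark value $b$ is

$$\mathcal R_b(T)=\sum_{t=1}^T\mathbb E\big[b-V(x(t))\big].$$

The regret $\mathcal R(T)$ in eq. (7) of [1] is $\mathcal R_{\mathrm{OPT}}(T)$.

## IV. Tile Offloading Algorithm

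### A. Reward Exploration and Exploitation

Epoch $\pi=1,2,\dots$ has three phases.

1. **Exploration:** Follow a fixed schedule of $T_{explore}$ assignments in which every admissible pair occurs at least $N\ge1$ times. Let $\hat r_{k,d}$ be the mean of all exploration samples of that pair so far. There are at least $N\pi$ of them.
2. **Packing:** Run a packing rule on $\hat r$. We abbreviate $V_{\hat r}$ to $\hat V$.
3. **Exploitation:** Use the resulting assignment for $2^\pi$ slots.

This is the scheme analyzed in the appendix of [1], where exploration is round-robin. Let $T_0$ be the number of slots per epoch outside exploitation. The accounting in [1] corresponds to $T_0=T_{explore}+D$.

If epoch $n$ has begun by slot $T$, then $T\ge1+\sum_{\pi=1}^{n-1}2^\pi=2^n-1$. Hence

$$\text{at most } T_0\log_2(T+1)\text{ of the first $T$ slots lie outside exploitation.}\tag{1}$$

### B. Tile Packing from Menus

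**Alg. 3 of [1]:** This is the algorithm of Cohen, Katzir and Raz [3] with an exact knapsack solver. Start with $R_1=w$ and no tile offloaded. For $d=1,\dots,D$:

- choose a set $S_d$ fitting $d$ that maximizes $\sum_{k\in S_d}R_d[k,d]$, and move its tiles to $d$;
- form $R_{d+1}$ from $R_d$ by subtracting $R_d[k,d]$ from row $k$, for each $k\in S_d$.

(Line 9 of the pseudocode in [1] has a different index. We follow the accompanying text, which agrees with [3].)

**Menu rules:** A *menu rule* has a fixed finite number of stages. Each stage offers a nonempty set of assignments, its *menu*, determined by the earlier picks alone. The rule picks an entry that maximizes $V_w$, breaking ties arbitrarily, and finally outputs its last pick. *Exact packing* is the rule with a single menu containing all assignments.

An *ideal run* is a run on $w=r$, with any tie-breaking. We attach three numbers to a menu rule:

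- $G$ is the least value $V(x)$ of an output $x$ of an ideal run.
- $\Delta>0$ is such that, on every menu met by an ideal run, each entry not maximizing $V$ is at least $\Delta$ below the maximum. Such a number always exists, by finiteness.
- $s\ge1$ bounds the number of tiles on which two entries of one menu differ.

## V. Performance Analysis

We first identify Alg. 3 as a menu rule and bound the regret of all menu rules. We then turn to the approximation ratio.

**Lemma 1 (Menu Form):** *Alg. 3 is a menu rule with $s=2\overline K$. Its $d$-th menu consists of the assignments obtained from the current one by moving to $d$ a set of tiles that fits $d$.*

*Proof.* See Appendix A. □

**Theorem 1 (Regret Bound):** *For any menu rule, if $N\ge 5s^2W^2/(2\Delta^2)$, then for all $T\ge1$,*

$$\mathcal R_G(T)\le BT_0\log_2(T+1)+4KDB.$$

*In particular:*

*(a) With exact packing and $N\ge5K^2W^2/(2\Delta^2)$, the regret $\mathcal R(T)$ against the optimum is $O(\log T)$.*

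*(b) With Alg. 3, $\underline r\ge0$, $T_0=T_{explore}+D$ and $N\ge10\overline K^2W^2/\Delta^2$,*

$$\mathcal R_G(T)\le(T_{explore}K\bar r+KD\bar r)\log_2(T+1)+4K^2D\bar r.$$

*Proof.* See Appendix B. □

**Lemma 2 (Approximation with Slack):** *For any $w$ and any assignment $y$, the output $x$ of Alg. 3 satisfies $2V_w(x)\ge V_w(y)$. If all pairs are admissible and have profit at least $a>0$, then $2V_w(x)\ge V_w(y)+a$.*

*Proof.* See Appendix C. □

**Theorem 2 (Regret without Tuning):** *Suppose that $\underline r>0$ and all pairs are admissible. With Alg. 3 and any $N\ge1$,*

$$\mathcal R_{\mathrm{OPT}/2}(T)\le BT_0\log_2(T+1)+2^{\pi_0}B,\qquad \pi_0=\left\lceil\frac{(KDW/\underline r)^2}{N}\right\rceil.$$

*Proof.* See Appendix D. □

**Discussion:** **Theorem 1(b)** is the bound that the argument of [1] aims at, since that argument compares the learned packing with the packing on the true means. The expression matches the one in its Appendix C, reading $\bar r$ for the $\underline r$ printed in the last term.

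Appendix B of [1] asserts that distinct knapsack solutions differ in value by at least $\mu_{\min}$. On any instance where this holds, the ideal run is unique and we may take $\Delta=\mu_{\min}$. The choice $N\ge81\overline K^2W^2/(8\mu_{\min}^2)$ made in [1] then meets our condition, because $81/8>10$. So the correction loses nothing on those instances.

**Theorem 1(a)** keeps the printed benchmark and changes the packing. For TileSR this change is cheap, because its tiles have equal size and so $c_{k,d}=c_d$. Replace device $d$ by $\min\{K,\lfloor C_d/c_d\rfloor\}$ copies. Exact packing is then a maximum-weight bipartite matching, which takes polynomial time [5].

**Lemma 2** shows that $G\ge\mathrm{OPT}/2$ for Alg. 3, but it plays no part in the proof of Theorem 1. **Theorem 2** accepts the weaker benchmark $\mathrm{OPT}/2$ and in return needs no knowledge of any gap.

## VI. Related Work

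**Epoch-Based Offloading:** The closest earlier work is by Wang, Ye and Lui [2]. They use the same three phases, prove logarithmic regret for homogeneous tasks through four lemmas, and treat heterogeneous tasks with the algorithm of [3]. For the latter they measure regret against half the optimum and obtain $O(\log T)$, so the benchmark of Theorem 2 is theirs. They also handle decentralized coordination, which is not needed here because one device schedules all tiles.

**Separated Exploration and Exploitation:** The probabilistic part of Theorem 1 is standard. Deterministic exploration schedules with logarithmic regret appear in [6], and the combination of Hoeffding's inequality with a union bound is textbook material [7]. That accurate sample means select a true optimizer from a finite set is familiar from stochastic optimization [8]. Theorem 1(a) is essentially this classical argument. Our simplification is that the same argument handles Alg. 3 directly, without a perturbation lemma for the knapsack problems and without the three gaps.

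**Learning with Greedy Oracles:** Lin, Li and Chen [9] introduced regret against the offline greedy solution, of which $\mathcal R_G$ is a variant. Perrault [10] analyzes Thompson sampling by viewing an approximation algorithm as a sequence of exactly solved subproblems. Menu rules are a simple instance of that viewpoint. The factor 2 in Lemma 2 is due to [3], and our telescoping proof follows the usual analysis of locally greedy algorithms [11], [12]. We add the slack term $a$. Nie et al. [13] transfer offline guarantees to noisy estimates, and Quinn and Aggarwal [14] use slack in an approximation factor to reduce regret under adversarial rewards. Theorem 2 applies both ideas to Alg. 3.

## VII. Conclusion

The regret theorem of TileSR needs two corrections: a benchmark that the packing can attain, and an exploration length based on the comparisons the packing makes. Once these are made, the proof reduces to the fact that accurate estimates select a truly best entry from each menu. With rewards bounded away from zero and all pairs admissible, logarithmic regret against half the optimum needs no tuning at all.

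## Appendix

### A. Proof of Lemma 1

*Proof.* Let $x$ be the assignment before stage $d$. Then $R_d[k,j]=w_{k,j}-w_{k,x_k}$. Indeed, this holds initially, and the row update for a tile moved to $d$ turns it into $w_{k,j}-w_{k,d}$.

So $\sum_{k\in S}R_d[k,d]$ is exactly the change in $V_w$ caused by moving $S$ to $d$, and maximizing it maximizes $V_w$ over the stated menu. Each entry is an assignment, because device $d$ was empty and the other devices only lose tiles. The entries given by $S$ and $S'$ differ only within $S\cup S'$, which has at most $2\overline K$ tiles. □

### B. Proof of Theorem 1

Hoeffding's inequality [4] states that the mean of $n$ i.i.d. variables in an interval of length $W$ deviates from its expectation by at least $\varepsilon$ with probability at most $2e^{-2n\varepsilon^2/W^2}$.

*Proof.* Put $\varepsilon=\Delta/(2s)$. Call an epoch *good* if $|\hat r_{k,d}-r_{k,d}|<\varepsilon$ for all admissible pairs. Since $2N\varepsilon^2/W^2\ge5/4>\ln3$, epoch $\pi$ fails to be good with probability at most $2KD\,3^{-\pi}$.

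In a good epoch, the run on $\hat r$ is an ideal run. Suppose its picks so far agree with an ideal run. Let $y$ maximize $V$ on the current menu, and let $x$ be an entry that does not. They differ on at most $s$ tiles, so

$$\hat V(y)-\hat V(x)>\Delta-2s\varepsilon=0.$$

Thus $x$ is not picked, and the agreement extends to this stage. The output is therefore worth at least $G$.

Exploitation slots of good epochs contribute at most zero to the regret, and any other slot contributes at most $B$. By (1),

$$\mathcal R_G(T)\le BT_0\log_2(T+1)+B\sum_{\pi\ge1}2^\pi\cdot2KD\,3^{-\pi}=BT_0\log_2(T+1)+4KDB.$$

For (a), take $G=\mathrm{OPT}$ and $s=K$. For (b), take $s=2\overline K$ and $B=K\bar r$. □

### C. Proof of Lemma 2

*Proof.* Let $v_k^d$ be the profit of tile $k$ after stage $d$, with $v_k^0=0$, and put $V^d=\sum_kv_k^d$. By Lemma 1, every $S$ that fits $d$ satisfies

$$V^d-V^{d-1}\ge\sum_{k\in S}\big(w_{k,d}-v_k^{d-1}\big).\tag{2}$$

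A move never lowers a tile's profit, since leaving that tile out would give a better menu entry. Hence $0=v_k^0\le\dots\le v_k^D$.

Let $Y_d=\{k:y_k=d\}$. Summing (2) over $d$ with $S=Y_d$ gives

$$V^D\ge V_w(y)-U,\qquad U=\sum_{k\notin Y_1}v_k^{D-1}\le V^D.\tag{3}$$

This proves the first claim.

For the second, suppose first that $Y_1$ is empty. Using a singleton for $S$ at $d=1$ then adds at least $a$ to the lower bound on $V^D$ in (3). Otherwise choose $j\in Y_1$. Applying (2) with $d=D$ and $S=\{j\}$ gives

$$V^D\ge w_{j,D}+\sum_{k\ne j}v_k^{D-1}\ge a+U.$$

In both cases $2V^D\ge V_w(y)+a$. □

### D. Proof of Theorem 2

*Proof.* Let $x$ be the packing of epoch $\pi$, and let $x^*$ be optimal. All estimates are at least $\underline r$, so Lemma 2 gives $2\hat V(x)\ge\hat V(x^*)+\underline r$. Also $V(x)\ge\hat V(x)-\sum_{k,d}|\hat r_{k,d}-r_{k,d}|$.

Each estimate is unbiased and has variance at most $W^2/(4N\pi)$. Taking expectations,

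$$\mathbb E\,V(x)\ge\frac{\mathrm{OPT}+\underline r}{2}-\frac{KDW}{2\sqrt{N\pi}}.$$

For $\pi\ge\pi_0$, the right side is at least $\mathrm{OPT}/2$. The earlier epochs contain fewer than $2^{\pi_0}$ exploitation slots. Charging $B$ to each of these, and to each slot counted in (1), gives the bound. □

### E. Proof of Proposition 1

*Proof.* No slot has negative regret against $\mathrm{OPT}$, so it suffices to count losses during exploitation.

(a) The estimates are exact. Stage 1 puts tile 1 on device 1. Stage 2 compares doing nothing (value 4), moving tile 1 (value 3) and adding tile 2 (value 5). Since $\mathrm{OPT}=6$, every exploitation slot loses 1. By (1), $\mathcal R(T)\ge T-T_0\log_2(T+1)$.

(b) We have $\mathbb EZ=3-\delta$, where $\delta=p(1+p)/2\in(0,1/2)$. For two tiles and two devices, $\mu_{\min}$ is the least of

$$|r_{k,d}-r_{k',d}|,\qquad|r_{k,d}-r_{k,d'}-r_{k',d}|,\qquad|(r_{k,d}-r_{k,d'})-(r_{k',d}-r_{k',d'})|$$

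over $k\ne k'$ and $d\ne d'$. The first two expressions are always at least 1, and the third equals $1-\delta$. So $\mu_{\min}\ge1/2$.

Capacities do not bind, so both rules send each tile to the device with its larger profit. On the true means this gives $G=\mathrm{OPT}=5$.

The first $\pi$ epochs draw at most $M\pi$ exploration samples of $Z$. All of them equal $3+p/2$ with probability at least $(1-p)^{M\pi}\ge(3/4)^\pi$. In that event tile 1 goes to device 2, and each of the $2^\pi$ exploitation slots of epoch $\pi$ loses $\delta$.

Let $\pi$ be the last epoch completed by slot $T$. Then $\mathcal R(T)\ge\delta(3/2)^\pi$. Since $T<(\pi+1)T_0+2^{\pi+2}$, we have $2^\pi=\Omega(T)$, and the claim follows. □
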